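\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{Parallel two-stage flowshops under makespan constraint:\\
a PTAS for logarithmically many flowshops\\ and a $(3/4-\eps)$-approximation in general}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $(m,2)$-Flowshop-Packing problem, a most profitable subset of $n$ two-stage jobs has to be scheduled on $m$ identical flowshops within a given makespan. Tong, Xu and Zhang proposed a polynomial-time approximation scheme (PTAS) for constant $m$, with running time $n^{O(m/\eps)}$. We present a deterministic $(1-\eps)$-approximation algorithm whose running time is $2^{O(m/\eps)}n^{O(1/\eps)}$ times a polynomial in the input length. It is a PTAS whenever $m=O(\log n)$. Both exponents are optimal up to constant factors, the second under the Exponential Time Hypothesis (ETH) and the first under Gap-ETH. For unrestricted $m$, we prove that there is no PTAS unless $\mathrm{P}=\mathrm{NP}$, and we give a deterministic polynomial-time $(3/4-\eps)$-approximation algorithm for every fixed $\eps>0$.
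\end{abstract}

\section{Introduction}

We consider $m$ identical two-stage flowshops and $n$ jobs. Job $j$ needs $a_j$ time units on the first machine of a flowshop and afterwards $b_j$ units on the second machine of the same flowshop. It earns a profit $p_j$ if it is finished by time $1$, and the total profit is to be maximized. Following Tong, Xu and Zhang \cite{TXZ22}, we call this the \emph{$(m,2)$-Flowshop-Packing} problem. Chen et al.\ \cite{CHG21} introduced it as a model of cloud servers, which read the requested data from a disk before sending it over a network.

A $\rho$-approximation algorithm always earns at least $\rho$ times the optimal profit. A PTAS is a family of $(1-\eps)$-approximation algorithms that run in time polynomial in the input length $|I|$ for each fixed $\eps>0$. It is an EPTAS if the time is $f(\eps)\poly(|I|)$, and an FPTAS if the time is $\poly(|I|,1/\eps)$.

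Dawande et al.\ \cite{DGR06} obtained the ratio $1/3-\eps$ for one flowshop. Chen et al.\ \cite{CHG21} obtained $1/2-\eps$ for constant $m$ and $1/3-\eps$ for arbitrary $m$. The main theorem of \cite{TXZ22} is a PTAS for constant $m$, which needs time $n^{O(m/\eps)}$ to reach the ratio $1-\eps$. A PTAS for one flowshop also yields the ratio $1-1/e-\eps$ for arbitrary $m$, by a general result of Fleischer et al.\ \cite{FGMS11}. We know of no better bounds. Three questions were left open in \cite{TXZ22}: whether there is an EPTAS, whether one flowshop admits an FPTAS, and how well the problem can be approximated when $m$ is part of the input.

We remove $m$ from the exponent of $n$, and we address all three questions (see Table~\ref{tab}).
\begin{enumerate}
\item The ratio $1-\eps$ can be reached in time $2^{O(m/\eps)}n^{O(1/\eps)}\poly(|I|)$ (Theorem~\ref{thm:main}). The PTAS thus extends from $m=O(1)$ to $m=O(\log n)$.
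\item For arbitrary $m$, the ratio $3/4-\eps$ can be reached in polynomial time (Theorem~\ref{thm:34}).
\item For each fixed $m\ge1$ there is no EPTAS unless $\mathrm{FPT}=\mathrm{W}[1]$, and the exponent $O(1/\eps)$ is optimal under ETH (Theorem~\ref{thm:fixed}). For arbitrary $m$ there is no PTAS unless $\mathrm{P}=\mathrm{NP}$. Under Gap-ETH, the factor $2^{O(m/\eps)}$ is optimal and no PTAS covers a superlogarithmic range of $m$ (Theorem~\ref{thm:gap}).
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Results for $(m,2)$-Flowshop-Packing. New results are in bold.}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Flowshops & Hardness & Approximability\\ \hline
$m$ fixed & No FPTAS unless $\mathrm P=\mathrm{NP}$ \cite{JJK94,CK05} & PTAS, time $n^{O(m/\eps)}$ \cite{TXZ22}\\
 & \textbf{No EPTAS} unless $\mathrm{FPT}=\mathrm W[1]$ & \textbf{PTAS, time} $n^{O(1/\eps)}$\\ \hline
$m=O(\log n)$ & \textbf{Largest range for a PTAS} (Gap-ETH) & \textbf{PTAS, time} $n^{O(1/\eps)}$\\ \hline
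$m$ arbitrary & Strongly NP-hard (see \cite{TXZ22}) & $1/3-\eps$ \cite{CHG21}, $1-1/e-\eps$ \cite{FGMS11,TXZ22}\\
 & \textbf{No PTAS} unless $\mathrm P=\mathrm{NP}$ & $\mathbf{3/4}-\eps$\\ \hline
\end{tabular}
\end{table}

Our first idea is that, once one job is given up, a group of jobs can be described by three linear quantities. This lets us reserve room for cheap jobs and select the expensive ones by color coding. Our second idea is that, when there are many flowshops, small jobs can be glued into large ones at little cost. For the ratio $3/4-\eps$, we identify on each flowshop a \emph{core}, outside of which a job is sensitive to only one of its two processing times. Cores are found by a set packing algorithm, and flowshops that receive no core fall back on a subset of their jobs.

Our proofs do not use the theorem of \cite{TXZ22}. The reason is that the linear program in its arXiv version constrains only the guessed critical job, so its rounded solution may exceed the makespan bound.\footnote{Take $2N$ jobs with $(a_j,b_j)=(0,1/N)$ and $2N$ jobs with $(a_j,b_j)=(1/N,0)$, all of unit profit, and $m=1$. Whichever job is guessed to be critical, one of the two groups has zero coefficients in the single makespan constraint. That group is selected entirely, which gives makespan at least $2$.} Theorem~\ref{thm:main} includes a complete proof of the statement made there.

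\paragraph{Organization}
Section~\ref{sec:rel} discusses related work, and Section~\ref{sec:pre} collects notation and basic tools. The approximation scheme is developed for few flowshops in Section~\ref{sec:few} and in general in Section~\ref{sec:many}. Section~\ref{sec:34} contains the $(3/4-\eps)$-approximation, Section~\ref{sec:hard} the lower bounds, and Section~\ref{sec:con} some open questions.

\section{Related Work}\label{sec:rel}

\paragraph{The Parallel Flowshop Scheduling problem}
If all jobs must be scheduled and the makespan is minimized, a PTAS exists for arbitrary $m$, both for two stages \cite{DJL20} and for any fixed number of stages \cite{GLM}. These schemes lose a small amount in the makespan, which our problem does not allow. J\'ozefowska et al.\ \cite{JJK94} proved that minimizing the number of late jobs on one two-stage flowshop with a common due date is NP-hard. As the objective is an integer bounded by $n$, this already excludes an FPTAS for $m=1$ unless $\mathrm P=\mathrm{NP}$. So the answer to the second question of \cite{TXZ22} is implicit in their work.

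\paragraph{The Multiple Knapsack problem and its vector version}
The case in which every $b_j$ is zero is Multiple Knapsack, which has a PTAS \cite{CK05} and an EPTAS \cite{Jan10} for arbitrary $m$. Our results show that the flowshop problem is closer to the two-dimensional vector version. There, one knapsack admits a PTAS \cite{FC84}, but no EPTAS \cite{KS10} and no exponent $o(1/\eps)$ \cite{JLL16} under the usual hypotheses. Bringmann et al.\ \cite{BKW26} recently studied its fine-grained relation to $k$-SUM. For arbitrarily many two-dimensional knapsacks, Cohen et al.\ \cite{CKS23} excluded a PTAS unless $\mathrm P=\mathrm{NP}$ and obtained the ratio $1-\frac{\ln2}{2}-\eps\approx0.653$.

\paragraph{Techniques}
We use partial enumeration with vertex rounding \cite{FC84}, color coding \cite{AYZ95} and linear grouping \cite{FL81}. Collecting small items into containers, and creating slack in one dimension in order to group in the other, are ideas from vector packing \cite{BEK16}. Lemma~\ref{lem:pack} adapts Berman's squared-weight local search \cite{Ber00} so that it serves several types of sets at once. Lemma~\ref{lem:gadget} perturbs two coordinates in opposite directions, as the reduction in \cite{KS10} does.

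\section{Preliminary}\label{sec:pre}

Write $[m]=\{1,\dots,m\}$. For a job parameter $x$ and a job set $S$, write $x(S)=\sum_{j\in S}x_j$. Let $C(S)$ be the minimum non-preemptive makespan of $S$ on one flowshop. We call $S$ \emph{feasible} if $C(S)\le1$.

\begin{definition}[The $(m,2)$-Flowshop-Packing problem]
Given $m$ and $n$ jobs with nonnegative rational data $(a_j,b_j,p_j)$, find disjoint feasible sets $S_1,\dots,S_m$ that maximize $\sum_ip(S_i)$.
\end{definition}

In a job sequence, the \emph{cut} at job $j$ is the sum of the first-stage times up to and including $j$ and the second-stage times from $j$ onwards. \emph{Johnson's order} lists the jobs with $a_j\le b_j$ by nondecreasing $a_j$, and then the others by nonincreasing $b_j$. Ties are broken by index.

\begin{theorem}[\cite{Joh54}]
The makespan of a sequence is its largest cut, and Johnson's order has makespan $C(S)$.
\end{theorem}

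Put
\[
s_j=\max\{a_j,b_j\},\quad w_j=\min\{a_j,b_j\},\quad u_j=(a_j,b_j,w_j),\quad v(S)=(a(S),b(S),C(S)).
\]
We call $s_j$ the \emph{size} of $j$. Vectors are compared coordinatewise, and $\one=(1,1,1)$. Thus $S$ is feasible exactly when $v(S)\le\one$.

We may assume that $m\le n$, that $a_j+b_j\le1$ and $s_j>0$ for all $j$, and that the optimal profit $\OPT$ is positive. Let $S_1^*,\dots,S_m^*$ be an optimal solution. To \emph{guess} a quantity means to try all its possible values and to keep the best feasible solution found. Since $\max_jp_j\le\OPT\le n\max_jp_j$, we can guess $U$ with $\OPT\le U\le2\OPT$ among $O(\log n)$ values. The parameter $\delta=\Theta(\eps)$ is chosen so that $1/\delta$ is a multiple of $8$. A solution on $m+m'$ flowshops can be \emph{trimmed} to its $m$ most profitable flowshops, which keeps a fraction $m/(m+m')$ of its profit.

\begin{lemma}\label{lem:split}
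Let $S$ and $R$ be disjoint job sets, and let $\mu\ge0$.
\begin{enumerate}
\item $v(S)+u(R)\le v(S\cup R)$.
\item If $w_j\le\mu$ for all $j\in R$ and $v(S)+u(R)+\mu\one\le\one$, then $S\cup R$ is feasible.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first part only the third coordinate needs proof, and the case $S=\emptyset$ is clear. Take an optimal sequence of $S\cup R$. Its subsequence on $S$ has a cut of at least $C(S)$. In the full sequence, the cut at the same job also counts one operation of every job in $R$. So it is at least $C(S)+w(R)$.

For the second part, put the jobs of $R$ with $a_j\le b_j$ first, then $S$ in Johnson's order, then the rest of $R$. A cut at a job of $S$ is at most $C(S)+w(R)$. A cut at a job $j$ of the first group is at most $a_j+b(S\cup R)\le\mu+b(S\cup R)$, because all earlier jobs have their first operation no longer than their second. Symmetrically, a cut in the last group is at most $\mu+a(S\cup R)$. All three bounds are at most $1$.
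\end{proof}

The slack $\mu\one$ will be created by deleting a job $j$ of $R$ with the largest $w_j$, since
\begin{equation}\label{eq:slack}
u(R\setminus\{j\})+w_j\one\le u(R).
\end{equation}

Given $q$ capacity vectors $r_i$ and sets $N_i$ of eligible jobs, the \emph{assignment LP} has a variable $x_{ij}\ge0$ for each $i\in[q]$ and $j\in N_i$. It is
\[
\max\ \sum_{i,j}p_jx_{ij}\quad\text{s.t.}\quad\sum_ju_jx_{ij}\le r_i\ \text{ for all }i,\qquad\sum_ix_{ij}\le1\ \text{ for all }j.
\]

\begin{lemma}\label{lem:lp}
At a vertex of the assignment LP, at most $3q$ jobs have a variable in $(0,1)$.
\end{lemma}

\begin{proof}
If $t$ job constraints are tight, then a vertex has at most $3q+t$ positive variables. Every job has at least as many positive variables as it contributes to $t$. A job with a variable in $(0,1)$ has at least one more.
\end{proof}

\begin{lemma}\label{lem:color}
Let $E_1,\dots,E_m$ be unknown disjoint job sets with at most $k$ jobs in total. Suppose that a procedure, given $i$ and a job set $N$, either fails or returns a subset of $N$ with a property $P_i$. Suppose also that it returns profit at least $\rho\,p(E_i)$ whenever $E_i\subseteq N$. Then $2^{O(k)}\poly(n)$ calls and operations suffice to find disjoint sets with the properties $P_1,\dots,P_m$ and total profit at least $\rho\sum_ip(E_i)$.
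\end{lemma}

\begin{proof}
By \cite{AYZ95}, one can list in time $2^{O(k)}\poly(n)$ colorings of the jobs with $k$ colors such that every set of at most $k$ jobs gets distinct colors in one of them. For each coloring, each $i$ and each set of colors, call the procedure on the jobs having those colors. Dynamic programming over color sets finds the best allocation of disjoint color sets to $1,\dots,m$ in $O(m3^k)$ steps. For a coloring that is injective on $\bigcup_iE_i$, one such allocation gives each $i$ the colors of $E_i$.
\end{proof}

\section{Approximation scheme for few flowshops}\label{sec:few}

Let $\tau=\delta U/m$. A job is \emph{expensive} if $p_j>\tau$, and \emph{cheap} otherwise. Split $S_i^*$ into its expensive jobs $E_i$ and its cheap jobs $R_i$. The sets $E_i$ contain at most $m/\delta$ jobs in total.

A \emph{reservation} is a pair $(r,\mu)$. Here $\mu$ is $0$ or one of the $w_j$, and each coordinate of $r\in\mathbb Q^3$ is a processing time of some job multiplied by an integer in $\{0,\dots,n\}$. There are $n^{O(1)}$ reservations. A set $R$ \emph{fits} $(r,\mu)$ if $u(R)\le r$ and $w_j\le\mu$ for all $j\in R$.

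\begin{lemma}\label{lem:res}
For every job set $R$ there is a reservation with $r+\mu\one\le u(R)$ such that $R$ fits it after at most four jobs are deleted.
\end{lemma}

\begin{proof}
For $R=\emptyset$ take $r=0$ and $\mu=0$. Otherwise delete a job with the largest $w_j$, call this value $\mu$, and let $R'$ be the rest. In each coordinate, round $u(R')$ down to a multiple of the largest entry that a job of $R'$ has there; a zero coordinate stays zero. This defines $r$, and \eqref{eq:slack} gives $r+\mu\one\le u(R)$. Deleting from $R'$ one job with the largest entry in each coordinate brings the total down to at most $r$.
\end{proof}

A set $E$ of expensive jobs is \emph{admissible} for $(r,\mu)$ if $E\cup R$ is feasible for every set $R$ of cheap jobs that fits $(r,\mu)$.

\begin{lemma}\label{lem:single}
There is a procedure with running time $n^{O(1/\delta)}\poly(|I|)$ that, given $(r,\mu)$ and a set $N$ of expensive jobs, fails or returns an admissible subset of $N$. For every $E\subseteq N$ with $v(E)+r+\mu\one\le\one$, it returns profit at least $(1-4\delta)p(E)$.
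\end{lemma}

\begin{proof}
Try every $T\subseteq N$ with $|T|\le1/\delta$ and every $\mu'\in\{0,w_1,\dots,w_n\}$ for which
\[
r'=\one-v(T)-r-(\mu+\mu')\one\ge0.
\]
Compute an optimal vertex of the assignment LP with the single capacity $r'$. The eligible jobs are those $j\in N\setminus T$ with $w_j\le\mu'$ and $p_j\le\delta p(T)$. Let $M$ be the set of jobs with value $1$. If $R$ fits $(r,\mu)$, then Lemma~\ref{lem:split}(2) applies to $T$, $M\cup R$ and $\mu+\mu'$. So $T\cup M$ is admissible. Return the best such set.

If $|E|\le1/\delta$, then $T=E$ and $\mu'=0$ is one of the trials. Otherwise let $T$ consist of the $1/\delta$ most profitable jobs of $E$. Every job of $E\setminus T$ has profit at most $\delta p(T)$. Delete from $E\setminus T$ a job with the largest $w_j$, and call this value $\mu'$. By \eqref{eq:slack} and Lemma~\ref{lem:split}(1), the remaining set $M^*$ satisfies $v(T)+u(M^*)+\mu'\one\le v(E)$. Hence $u(M^*)\le r'$, and $M^*$ is a solution of the LP. The deleted job and the at most three fractional jobs cost at most $4\delta p(T)$.
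\end{proof}

\begin{algorithm}[few flowshops]\label{alg:few}\leavevmode
\begin{enumerate}
\item Guess $U$ and a reservation $(r_i,\mu_i)$ for each flowshop $i$.
\item Apply Lemma~\ref{lem:color}, with $k=m/\delta$ and the procedure of Lemma~\ref{lem:single}, to select disjoint admissible sets of expensive jobs.
\item Compute an optimal vertex of the assignment LP with capacities $r_1,\dots,r_m$, in which the cheap jobs with $w_j\le\mu_i$ are eligible for $i$. Add $j$ to flowshop $i$ if $x_{ij}=1$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:few}
Algorithm~\ref{alg:few} has ratio $1-18\delta$ and runs in time $2^{O(m/\delta)}n^{O(m+1/\delta)}\poly(|I|)$.
\end{theorem}

\begin{proof}
The output is feasible by admissibility, and the running time follows from the lemmas. Consider the reservations that Lemma~\ref{lem:res} provides for $R_1,\dots,R_m$. Lemma~\ref{lem:split}(1) gives $v(E_i)+r_i+\mu_i\one\le v(S_i^*)\le\one$. So Step~2 earns at least $(1-4\delta)\sum_ip(E_i)$. The LP in Step~3 has value at least $\sum_ip(R_i)-4m\tau$, and by Lemma~\ref{lem:lp} its rounding loses at most $3m\tau$. The total loss is at most $4\delta\OPT+7\delta U\le18\delta\OPT$.
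\end{proof}

\section{Approximation scheme for the $(m,2)$-Flowshop-Packing problem}\label{sec:many}

The factor $n^{O(m)}$ in Theorem~\ref{thm:few} is harmless if $m<1/\delta$. For larger $m$ we eliminate the \emph{small} jobs, namely those with $s_j<\delta$.

The \emph{level} of a small job is $\min\{\lfloor p_jm/(\delta Us_j)\rfloor,\,4/\delta\}$, and $4/\delta$ is the \emph{top} level. Its \emph{orientation} records whether $a_j\le b_j$, and its \emph{slope} is $w_j/s_j$. A \emph{class} consists of all small jobs with a given level and orientation. There are $O(1/\delta)$ classes.

Sort each class by nondecreasing slope. Cut it into consecutive \emph{bundles} of total size in $[\delta,2\delta)$, except that the last bundle may be smaller. Replace each bundle $Q$ by one job $(a(Q),b(Q),p(Q))$. Since the orientation is fixed within a class, this job has size $s(Q)$ and vector $u(Q)$. If its size is below $\delta$, extend its longer operation to $\delta$. Together with the jobs that are not small, the bundles form an instance $I'$ on $m$ flowshops, in which all sizes are at least $\delta$.

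\begin{lemma}\label{lem:glue}
Every solution of $I'$ gives a solution of $I$ with the same profit. If $m\ge1/\delta$, then $\OPT(I')\ge(1-O(\delta))\OPT$.
\end{lemma}

\begin{proof}
The operations of the jobs in a bundle can be run inside the two operations of the bundle. This proves the first claim. For the second, split $S_i^*$ into its small jobs $R_i$ and the rest $L_i$.

\emph{Selecting bundles.} The top-level jobs outside the optimal solution have total size at most $1/4$. Otherwise some of them would have total size in $(1/4,1/2]$. These would form a feasible set of profit more than $U/m$, which could replace the least profitable $S_i^*$.

For each class, let $V$ be the total size of its jobs in the optimal solution. In a top-level class, select all bundles. In any other class, select the shortest prefix of bundles whose total size, before extension, is at least $V$. In such a class the ratios $p_j/s_j$ differ by at most $\delta U/m$. So the selected bundles earn at most $\delta UV/m$ less than the optimal solution earns from the class. The values $V$ sum to at most $2m$, and the total loss is at most $2\delta U$.

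\emph{A fractional assignment.} Fix a class. Lay out its jobs in sorted order from the point $0$, each as a half-open interval of length $s_j$. Let $f(y)$ be the slope of the job at position $y$. Let $\bar f(y)=w(Q)/s(Q)$ for the bundle $Q$ at position $y$. In a second layout, on $[0,V)$, use only the jobs of the optimal solution, and let $f^*(y)$ be the slope at $y$. Bundles are shorter than $2\delta$, and the second layout is a subsequence of the first. Therefore
\begin{equation}\label{eq:shift}
\bar f(y)\le f(y+2\delta)\le f^*(y+2\delta)\qquad\text{for }0\le y<V-2\delta.
\end{equation}

Call a bundle \emph{inner} if it lies within $[0,V-2\delta)$. Inner bundles are selected and have not been extended. Give each point $y$ of an inner bundle to the flowshop that processes the job at position $y+2\delta$ of the second layout. Let $x_{iQ}$ be the fraction of $Q$ given to flowshop $i$. The total size that $i$ receives is at most that of its own jobs in the class. Integrating \eqref{eq:shift} shows the same for the total of $w$. Within the class, $u_j$ is always $(w_j,s_j,w_j)$ or always $(s_j,w_j,w_j)$. Summing over all classes, we obtain
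\[
\sum_Qu(Q)\,x_{iQ}\le u(R_i)\ \text{ for all }i,\qquad\sum_ix_{iQ}=1\ \text{ for all inner }Q.
\]

\emph{Rounding.} These constraints and $x\ge0$ describe a nonempty face of an assignment LP. Take a vertex of this face, and set aside its at most $3m$ fractional bundles. From each flowshop that still has a bundle, also set aside one with the largest $w(Q)$. By \eqref{eq:slack} and Lemma~\ref{lem:split}, the remaining bundles of flowshop $i$ form a feasible set together with $L_i$.

Finally, set aside the selected bundles that are not inner. They lie within $(V-4\delta,V+2\delta)$, or within $(V-4\delta,V+1/4]$ for the two top-level classes. All but one bundle per class have length at least $\delta$, so there are $O(1/\delta)=O(m)$ of them overall.

We have set aside $O(m)$ bundles, each with $a+b\le4\delta$. Any $1/(4\delta)$ of them form a feasible set, so they fit on $O(\delta m)+1=O(\delta m)$ extra flowshops. Trimming to $m$ flowshops completes the proof.
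\end{proof}

\begin{algorithm}[any number of flowshops]\label{alg:main}\leavevmode
\begin{enumerate}
\item If $m<1/\delta$, return the output of Algorithm~\ref{alg:few}.
\item Otherwise guess $U$, construct $I'$, solve $I'$ exactly by color coding, and unpack the bundles.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$, the $(m,2)$-Flowshop-Packing problem has a deterministic $(1-\eps)$-approximation algorithm with running time $2^{O(m/\eps)}n^{O(1/\eps)}\poly(|I|)$, where the hidden constants are absolute. In particular, it has a PTAS for $m=O(\log n)$.
\end{theorem}

\begin{proof}
The case $m<1/\delta$ is Theorem~\ref{thm:few}. Otherwise, a feasible set of $I'$ has total size at most $2$, and hence at most $2/\delta$ jobs. So the most profitable feasible subset of a given job set can be found among $n^{O(1/\delta)}$ subsets. Lemma~\ref{lem:color}, with $k=2m/\delta$ and $\rho=1$, then solves $I'$ exactly. By Lemma~\ref{lem:glue}, Algorithm~\ref{alg:main} has ratio $1-O(\delta)$. Choose $\delta=\Theta(\eps)$ small enough.
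\end{proof}

\section{A $(3/4-\eps)$-approximation for arbitrary $m$}\label{sec:34}

In this section $\delta$ is fixed, and hidden constants may depend on it, except in the expression $O(\delta)$. Put $K=2/\delta$, $\eta=\delta/2$ and $\gamma=\eta/(K+1)$. We first treat \emph{regular} instances. In these, every size is at least $\delta$, and every profit is a multiple of $\delta U/(Km)$ not exceeding $U/(\delta m)$. A feasible set then has at most $K$ jobs.

The \emph{cell} of a job is $(\lfloor a_j/\gamma\rfloor,\lfloor b_j/\gamma\rfloor,p_j)$. There are $O(1)$ cells. Two sets are \emph{similar} if they have the same multiset of cells.

List a nonempty feasible set $S$ in Johnson's order. A job is \emph{tight} if its cut exceeds $1-\eta$. The \emph{core} of $S$ is the shortest contiguous segment containing all tight jobs, or the first job if none is tight. Let $c(S)$ be the number of jobs in the core, and put $c(\emptyset)=1$. We partition $S$ into \emph{blocks}, each having a set function as its \emph{key}. The core is one block, with key $C$. Each job before the core is a block with key $a$, and each job after it is a block with key $b$.

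\begin{lemma}\label{lem:replace}
Replace each block $Y$ of a feasible set $S$ by a similar set $Y'$ with $\kappa(Y')\le\kappa(Y)$, where $\kappa$ is the key of $Y$. If the sets $Y'$ are disjoint, their union is feasible and has profit $p(S)$.
\end{lemma}

\begin{proof}
Keep the order of the blocks, and use Johnson's order inside the replacement of the core $Z$. Let $P$ and $P'$ be the parts of $S$ before and after $Z$. A cut inside the new core is at most $a(P)+C(Z)+b(P')$, which is a cut of $S$. Any other cut corresponds to a cut of $S$ at a job that is not tight. It sums at most $K+1$ operations, each of which grows by at most $\gamma$. So it is at most $1-\eta+(K+1)\gamma=1$.
\end{proof}

We shall be able to find replacements for roughly a fraction $2/(k+1)$ of the cores with $k$ jobs. The next lemma shows that this is enough.

\begin{lemma}\label{lem:structure}
Every feasible set $S$ has subsets $S^+$ and $S^-$ with $c(S^-)=1$ and
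\[
\alpha\,p(S^+)+(1-\alpha)\,p(S^-)\ge\tfrac34\,p(S),\qquad\text{where }\alpha=\frac{2}{c(S^+)+1}.
\]
\end{lemma}

\begin{proof}
Call $D\subseteq S$ a \emph{$k$-deletion} if $c(S\setminus D)\le k$. Let $\ell_k$ be the least profit of a $k$-deletion, so that $\ell_k\le\ell_1$, and put
\[
\lambda_k=\frac{2\ell_k+(k-1)\ell_1}{k+1}.
\]
It suffices to find $k$ with $\lambda_k\le p(S)/4$. Indeed, we then take for $S^+$ and $S^-$ the complements of a cheapest $k$-deletion and a cheapest $1$-deletion, and use $\alpha\ge2/(k+1)$. Now
\[
4\lambda_7=3\ell_1+\ell_7,\qquad
4\left(\tfrac38\lambda_2+\tfrac58\lambda_4\right)=2\ell_1+\ell_2+\ell_4,\qquad
4\lambda_3=2\ell_1+2\ell_3.
\]
So it suffices to find four disjoint, possibly empty, deletions whose values of $k$ follow one of the patterns $(1,1,1,7)$, $(1,1,2,4)$ and $(1,1,3,3)$.

Let $B=\{j\in S:a_j<\eta\}$, $A=\{j\in S:b_j<\eta\}$ and $X=S\setminus(A\cup B)$. Jobs of $B$ have $b_j\ge2\eta$, and jobs of $A$ have $a_j\ge2\eta$. Johnson's order therefore lists $B$, then $X$, then $A$. Every $S'\subseteq S$ has the following properties, together with the symmetric versions of (b) and (c) for $A$.
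\begin{itemize}
\item[(a)] If $S'$ omits a job of $X$, then no job is tight in $S'$. This follows from Lemma~\ref{lem:split}(1), as the omitted job has $w_j\ge\eta$.
\item[(b)] If $S'$ omits a job of $B$, then no job $j\in B$ is tight in $S'$. Its cut is at most $a_j+b(S')\le\eta+1-2\eta$.
\item[(c)] At most one job of $B$ is tight in $S'$. From a job $j\in B$ to its successor $j'\in B$, the cut drops by $b_j-a_{j'}>\eta$.
\end{itemize}
Note also that the complement of any $k$ jobs is a $k$-deletion. If $|S|\le2$, the lemma is immediate: either $|S|\le1$, or the two jobs and two empty sets give $(1,1,2,4)$. So let $|S|\ge3$.

\emph{Case 1: $|X|\ge3$, or $X=\emptyset$, or $|X|=1$ and one of $A,B$ is empty.} In the first situation each job of $X$ is a $1$-deletion. In the other two, each job of $S$ is. Three such jobs and their complement give $(1,1,1,7)$.

\emph{Case 2: $|X|=2$.} Let $D$ contain one job from each nonempty set among $A$ and $B$. By (b), $D$ is a $2$-deletion. The two jobs of $X$, the set $D$, and $S\setminus(X\cup D)$ give $(1,1,2,4)$.

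\emph{Case 3: $|X|=1$ and $A,B\neq\emptyset$.} By symmetry let $|B|\le|A|$. The set $X$ is a $1$-deletion, and so is any \emph{pair} made of a job of $A$ and a job of $B$.
\begin{itemize}
\item If $|B|\ge2$, then $X$, two disjoint pairs, and the complement of these five jobs give $(1,1,1,7)$.
\item If $|B|=1<|A|$, then a single job of $A$ is a $2$-deletion by (b). So $X$, a pair, another job of $A$, and the complement of these four jobs give $(1,1,2,4)$.
\item If $|A|=|B|=1$, then $X$, $A\cup B$ and two empty sets give $(1,1,3,3)$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:pack}
Let each set of $2$ to $K$ jobs have one of $O(1)$ given types, where sets of type $t$ have $k_t$ jobs. Suppose that some family $\mathcal O$ of at most $m$ disjoint sets contains $n_t$ sets of each type $t$. Given the numbers $n_t$, one can find in polynomial time a family of disjoint sets with at least $2n_t/(k_t+1)-c_1m^{3/4}$ sets of each type $t$, where $c_1$ is a constant.
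\end{lemma}

\begin{proof}
For a family $\mathcal A$ of disjoint sets with $y_t$ sets of type $t$, define
\[
d_t=\max\Bigl\{0,\frac{2n_t}{k_t+1}-y_t\Bigr\},\qquad\Phi=\frac13\sum_td_t^3.
\]
A \emph{move} chooses at most $K$ disjoint sets, removes the members of $\mathcal A$ that meet them, and inserts the chosen sets. Start with $\mathcal A=\emptyset$, and make moves as long as one decreases $\Phi$. There are polynomially many moves and polynomially many vectors $(y_t)$, so this takes polynomial time.

Consider the final family, and give each set $Y$ of type $t$ the weight $\omega(Y)=d_t$. A move changes each $y_t$ by $O(1)$, and $d_t\le m$. Since no move decreases $\Phi$, Taylor's formula shows that every move satisfies
\begin{equation}\label{eq:move}
\sum_{Y\text{ inserted}}\omega(Y)^2\le\sum_{Q\text{ removed}}\omega(Q)^2+O(m).
\end{equation}

For $Y\in\mathcal O$, let $N(Y)$ be the members of $\mathcal A$ that meet $Y$, and let $\omega(N(Y))$ be their total weight. If none of them has weight at least $\sqrt m$, then \eqref{eq:move} for the single set $Y$ gives $\omega(Y)=O(\sqrt m)$. Assign every other $Y\in\mathcal O$ to a heaviest member of $N(Y)$.

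Suppose that the family $\mathcal O_Q$ assigned to $Q$ is nonempty. Then $\omega(Q)\ge\sqrt m$ and $|\mathcal O_Q|\le K$. Inserting $\mathcal O_Q$ is a move, so
\[
\sum_{Y\in\mathcal O_Q}\Bigl(\omega(Y)^2-\sum_{Q'\in N(Y)\setminus\{Q\}}\omega(Q')^2\Bigr)\le\omega(Q)^2+O(m).
\]
Apply $\omega(Y)^2\ge2\omega(Y)\omega(Q)-\omega(Q)^2$ and $\omega(Q')^2\le\omega(Q')\omega(Q)$, and divide by $\omega(Q)$. This gives
\[
\sum_{Y\in\mathcal O_Q}\bigl(2\omega(Y)-\omega(N(Y))\bigr)\le\omega(Q)+O(\sqrt m).
\]
Add these inequalities, of which there are at most $m$, and the bounds for the unassigned sets. Each $Q\in\mathcal A$ meets at most $|Q|$ sets of $\mathcal O$. Hence
\[
2\sum_tn_td_t\le\sum_t(k_t+1)y_td_t+O(m^{3/2}).
\]
This says that $\sum_t(k_t+1)d_t^2=O(m^{3/2})$, and so $d_t=O(m^{3/4})$ for every $t$.
\end{proof}

\begin{lemma}\label{lem:regular}
There is a constant $m_0=m_0(\delta)$ such that, on a regular instance with $m\ge m_0$ and optimal solution $S_1^*,\dots,S_m^*$, profit at least $\frac34\sum_ip(S_i^*)-2\delta U$ can be found in polynomial time.
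\end{lemma}

\begin{proof}
Let $S_i^+$ and $S_i^-$ be the subsets of $S_i^*$ from Lemma~\ref{lem:structure}. Call $i$ \emph{hard} if $c(S_i^+)\ge2$, and in that case let $Z_i$ be the core of $S_i^+$. The \emph{relevant} sets are the $Z_i$ and the singletons of jobs in the optimal solution. There are at most $(K+1)m$ of them.

The \emph{kind} of a block consists of its multiset of cells and its key. Let $\Gamma=O(1)$ be the number of possible kinds. Put $g=\lfloor\delta^2m/(K\Gamma)\rfloor$, which is positive for large $m$. Recall that a feasible set has profit at most $KU/(\delta m)$.

\emph{Types.} For each key $\kappa\in\{a,b,C\}$, sort all nonempty sets of at most $K$ jobs by $\kappa$, breaking ties in a fixed way. This list can be cut into $O(1)$ intervals, each containing at most $g$ relevant sets. We guess the endpoints, for which there are $n^{O(1)}$ choices. The \emph{rank} of a set is the triple of intervals containing it. The \emph{type} of a job consists of its cell and the rank of its singleton. The type of a set consists of its multiset of job types and its rank. There are $O(1)$ types, and sets of the same type are similar.

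\emph{Cores.} Guess the number $n_t$ of hard $i$ for which $Z_i$ has type $t$. By Lemma~\ref{lem:pack}, after discarding any surplus, we find a family $\mathcal A$ of disjoint sets with exactly
\[
q_t=\max\bigl\{0,\lfloor2n_t/(k_t+1)-c_1m^{3/4}\rfloor\bigr\}
\]
sets of each type $t$.

\emph{A target solution.} Among the $n_t$ hard indices of type $t$, put $T_i=S_i^+$ for $q_t$ indices with the largest $p(S_i^+)-p(S_i^-)$. Put $T_i=S_i^-$ for the others. If $i$ is not hard, put $T_i=S_i^+$. This choice is at least as good as taking $S_i^+$ with probability $q_t/n_t$ for each hard index of type $t$. Moreover $q_t$ differs from $2n_t/(k_t+1)$ by $O(m^{3/4})$. So for large $m$, Lemma~\ref{lem:structure} gives
\[
\sum_ip(T_i)\ge\frac34\sum_ip(S_i^*)-O(m^{3/4})\frac{KU}{\delta m}\ge\frac34\sum_ip(S_i^*)-\delta U.
\]
We do not know the sets $T_i$, but we can guess the types and keys of the blocks of each of them. There are $O(1)$ possibilities per flowshop. As the flowshops are identical, there are $m^{O(1)}$ possibilities in all.

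\emph{Substitutes.} The blocks of the $T_i$ are disjoint relevant sets. Those with more than one job are cores, exactly $q_t$ of each type $t$, and we take the members of $\mathcal A$ as their substitutes. These use the same number of jobs of each job type as the cores they stand for. So enough jobs of each type remain to give every singleton block a substitute. We thus obtain disjoint substitutes for all blocks, each of the same type as its block.

\emph{Shifting.} Fix a kind, with key $\kappa$. List its blocks $Y_1,Y_2,\dots$ in the order of their $\kappa$-intervals, which are known from their types. Let $Y_h'$ be the substitute for $Y_h$. An interval holds at most $g$ relevant sets, so $Y_h$ lies in an earlier interval than $Y_{h+g}$, and so does $Y_h'$. Therefore $\kappa(Y_h')\le\kappa(Y_{h+g})$, and we put $Y_h'$ in the place of $Y_{h+g}$.

Do this for every kind, and leave empty each flowshop in which some block has not been replaced. By Lemma~\ref{lem:replace}, every other flowshop $i$ is feasible and earns $p(T_i)$. At most $\Gamma g$ flowshops are emptied, which costs at most $\Gamma gKU/(\delta m)\le\delta U$.
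\end{proof}

\begin{algorithm}[ratio $3/4-\eps$]\label{alg:34}\leavevmode
\begin{enumerate}
\item If $m<\max\{m_0,1/\delta\}$, return the output of Algorithm~\ref{alg:main}.
\item Guess $U$ and construct the instance $I'$ of Section~\ref{sec:many}.
\item Move the set $H$ of the $\lceil\delta m\rceil$ most profitable jobs of $I'$ (all jobs, if there are fewer) to extra flowshops, one job on each.
\item Round the other profits down to multiples of $\delta U/(Km)$, and apply Lemma~\ref{lem:regular} to these jobs with $m$ flowshops.
\item Restore the profits, trim to $m$ flowshops, and unpack the bundles.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:34}
For every fixed $\eps>0$, the $(m,2)$-Flowshop-Packing problem with $m$ part of the input has a deterministic polynomial-time $(3/4-\eps)$-approximation algorithm.
\end{theorem}

\begin{proof}
Step~1 of Algorithm~\ref{alg:34} is covered by Theorem~\ref{thm:main}. Otherwise, $H$ by itself is a solution, so $p(H)\le U$ and every other job has profit at most $U/(\delta m)$. The instance in Step~4 is therefore regular. A solution has at most $Km$ jobs, so the optimum of this instance is at least $\OPT(I')-p(H)-\delta U$. Before trimming, we thus earn at least $\frac34\OPT(I')-3\delta U$ on at most $(1+2\delta)m$ flowshops. By Lemma~\ref{lem:glue}, the ratio is $3/4-O(\delta)$.
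\end{proof}

\section{Hardness of the $(m,2)$-Flowshop-Packing problem}\label{sec:hard}

All our lower bounds hold for unit profits and come from one construction.

\begin{lemma}\label{lem:gadget}
Let a list of integers $z_1,z_2,\dots$ and $k,m\ge1$ be given. Let $\nu$ be the largest number of disjoint $k$-element index sets with sum zero. In time polynomial in $k$, $m$ and the length of the list, one can construct a unit-profit instance with
\[
\OPT=m(k+1)+\min\{m,\nu\}.
\]
\end{lemma}

\begin{proof}
Put $W=1+\sum_i|z_i|$, $T=(k+1)^2W$, $F=kW+T$ and $M=(k+4)F$. We use the makespan bound $D=(k+3)M-T$, which can be scaled to $1$. A job with \emph{offset} $e$ has processing times $(M+e,M-e)$. Create an \emph{ordinary} job of offset $z_i-W$ for each $i$. Add at least $m(k+1)$ \emph{high guards} of offset $kW+T$, and as many \emph{low guards} of offset $kW-T$. The ordinary offsets lie strictly between those of the guards, and all offsets satisfy $|e|\le F$.

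Any $k+1$ jobs are feasible, because their cuts are at most $(k+2)(M+F)\le D$. No $k+3$ jobs are feasible, because their cuts are at least $(k+4)(M-F)>D$.

Now take $k+2$ jobs with offsets $e_1\le\dots\le e_{k+2}$. This is Johnson's order. The cut at position $s$ is $(k+3)M+\sum_{i<s}e_i-\sum_{i>s}e_i$. Its increments $e_s+e_{s+1}$ are nondecreasing, so the first or the last cut is largest. With $\sigma=e_2+\dots+e_{k+1}$, the set is thus feasible exactly when
\[
e_{k+2}\ge T-\sigma\qquad\text{and}\qquad e_1\le-T-\sigma.
\]
These inequalities force $e_{k+2}-e_1\ge2T$. So they hold exactly when the first job is a low guard, the last is a high guard, and $\sigma=-kW$.

Suppose that the $k$ middle jobs include $h$ high and $l$ low guards. Let $z$ be the sum of the integers belonging to the ordinary ones. Then
\[
\sigma+kW=(h-l)T+(h+l)(k+1)W+z.
\]
Since $h+l\le k$ and $|z|<W$, this vanishes exactly when $h=l=0$ and $z=0$. A feasible set of $k+2$ jobs therefore consists of one guard of each sort and a zero-sum $k$-set. The formula follows, since all other flowshops can be filled with $k+1$ guards each.
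\end{proof}

We use 3-CNF formulas with $N$ clauses in which each variable occurs at most $\Delta$ times, for a suitable constant $\Delta$. After sparsification \cite{IPZ01}, ETH states that their satisfiability cannot be decided in time $O(2^{c_0N})$, for some $c_0>0$. In the \emph{gap problem}, the formula is either satisfiable, or every assignment falsifies at least $\beta N$ clauses. For suitable constants $\beta>0$ and $\Delta$ this problem is NP-hard \cite{ALMSS98,PY91}. Gap-ETH \cite{Din16,MR17}, in its bounded-occurrence form, states that for suitable constants it cannot be solved in time $O(2^{c_0N})$. All algorithms here are deterministic.

We turn a formula into a set system as follows. Split the clauses into groups of at most $g$ clauses. For each variable $x$ and each two groups containing it, create a \emph{link} consisting of two elements labeled $0$ and $1$. For each group and each assignment $\pi$ of its variables that satisfies it, create a set. This set takes one element from every link of the group. From a link of $x$ it takes the element $\pi(x)$ if the group is the earlier of the two, and $1-\pi(x)$ otherwise. It also contains some elements private to the group, enough to make its size exactly $q=3g\Delta+1$. Each group has at least one private element and at most $8^g$ sets.

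Two sets are disjoint exactly when they come from different groups and their assignments agree on the shared variables. Disjoint sets, one from each group, cover all elements. We number the elements $1,2,\dots$.

\begin{theorem}\label{thm:fixed}
For every fixed $m\ge1$, the $(m,2)$-Flowshop-Packing problem has no EPTAS unless $\mathrm{FPT}=\mathrm W[1]$. Under ETH, it has no approximation scheme with running time $f(\eps)|I|^{o(1/\eps)}$.
\end{theorem}

\begin{proof}
With $\eps=1/(2m(k+2))$, a scheme solves the instance of Lemma~\ref{lem:gadget} exactly. It therefore decides whether $k$ of the integers sum to zero. This is $k$-SUM, which is W[1]-hard with parameter $k$ \cite{DF95,ALW14}.

For the second claim, split the clauses into $k$ groups with $g=\lceil N/k\rceil$. Give each set $Y$ the integer
\[
k\sum_{e\in Y}(k+1)^e-\sum_{\text{all }e}(k+1)^e.
\]
Comparing digits in base $k+1$ shows that $k$ of these integers sum to zero exactly when their sets partition the elements. This is possible exactly when the formula is satisfiable. For fixed $k$, the instance has length $2^{3N/k}\poly(N)$. The scheme would thus decide satisfiability in time $2^{N\cdot o(k)/k}\poly(N)$, which contradicts ETH for a large constant $k$.
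\end{proof}

\begin{theorem}\label{thm:gap}
Let $m$ be part of the input.
\begin{enumerate}
\item For some $\eps_0>0$, it is NP-hard to approximate $(m,2)$-Flowshop-Packing within $1-\eps_0$.
\item Under Gap-ETH, there is $c>0$ such that, for every sufficiently small fixed $\eps$, no $(1-\eps)$-approximation algorithm runs in time $2^{cm/\eps}|I|^{O(1)}$. The degree of the polynomial may depend on $\eps$.
\item Under Gap-ETH, if $h(n)/\log n\to\infty$, then the instances with $m\le h(n)$ admit no PTAS.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $g$, and take an instance of the gap problem with $N\ge g$. Split its clauses into $m=\lceil N/g\rceil\le2N/g$ groups, and put $k=q+1$. Give each element $e$ the integer $(k+1)^e$, and each set $Y$ the integer $-\sum_{e\in Y}(k+1)^e$. Apply Lemma~\ref{lem:gadget}. The resulting instance has length $\poly(N)$.

Suppose that $r$ sets and $k-r$ elements have sum zero. Comparing digits shows that the sets partition these elements. So $rq=k-r$, and $r=1$. A zero-sum $k$-set is therefore a set together with its own elements, and $\nu$ is the largest number of disjoint sets.

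If the formula is satisfiable, then $\nu=m$ and $\OPT=m(k+2)$. Otherwise, $\nu$ disjoint sets give an assignment that satisfies $\nu$ groups, so $(m-\nu)g\ge\beta N\ge\beta mg/2$. Since $k+2\le7g\Delta$, in this case
\[
\OPT\le m(k+2)\Bigl(1-\frac{\beta}{14g\Delta}\Bigr).
\]
Any $(1-\eps)$-approximation with $\eps<\beta/(14g\Delta)$ thus solves the gap problem. Taking $g=1$ proves the first part.

For the second part, let $\eps\le\beta/(15\Delta)$ and $g=\lfloor\beta/(15\Delta\eps)\rfloor\ge\beta/(30\Delta\eps)$. Then $m/\eps\le60\Delta N/\beta$. With $c=c_0\beta/(120\Delta)$, the algorithm would solve the gap problem in time $2^{c_0N/2}\poly(N)$, contrary to Gap-ETH.

For the third part, fix such an $\eps$ and suppose that the PTAS takes time $|I|^d$ for it. Add guards until there are $n=\lceil2^{cm/(d\eps)}\rceil$ jobs. For large $N$ this is possible, it does not change $\OPT$, and it ensures $m\le h(n)$. The running time is $2^{cm/\eps}\poly(N)$, which gives the same contradiction.
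\end{proof}

\section{Conclusion}\label{sec:con}

We have shown that $(m,2)$-Flowshop-Packing can be approximated within $1-\eps$ in time $2^{O(m/\eps)}n^{O(1/\eps)}\poly(|I|)$, and that under ETH and Gap-ETH both exponents have the right order. Under Gap-ETH, the range $m=O(\log n)$ of the resulting PTAS cannot be extended. For arbitrary $m$, the ratio $3/4-\eps$ is achievable in polynomial time, while a ratio arbitrarily close to $1$ is not unless $\mathrm P=\mathrm{NP}$.

The following questions remain open.
\begin{enumerate}
\item What is the best polynomial-time ratio for arbitrary $m$? The constant $\eps_0$ in Theorem~\ref{thm:gap} is small, so a gap to $3/4$ remains.
\item Does Theorem~\ref{thm:main} extend to a fixed number of stages greater than two? Lemma~\ref{lem:split} is specific to two stages.
\end{enumerate}

\end{document}
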